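\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{fact}{Fact}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\ut}{\mathrm{ut}}
\newcommand{\mm}{\mathrm{mm}}
\newcommand{\dn}{{\downarrow}}

\title{Bandit Learning in Large Matching Markets:\\ Utilitarian and Rawlsian Welfare in Polylogarithmically Many Stable Rounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A platform that holds the rank lists of $N$ agents and $N$ arms knows which matchings are stable. It does not know which of them has the highest welfare, since this depends on $2N^2$ utilities that are observed only through noisy rewards. Existing bandit guarantees say nothing before round $N$, which in a large market is never reached. We show that polylogarithmically many rounds suffice for any fixed accuracy, with an exactly stable matching in every round and no gap assumption. For Rawlsian welfare we obtain regret $O(\sqrt T\log N)$. For utilitarian welfare we obtain regret $\tilde O(\min\{T^{2/3},\sqrt{NT}\})$ per participant. Both algorithms run in polynomial time, and both rates are optimal up to factors polylogarithmic in $N$. Stability is essential to the first result: the Rawlsian optimum over all matchings takes $\Omega(N)$ rounds to learn. We also determine both minimax rates, up to logarithmic factors, when the rank lists are unknown.
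\end{abstract}

\section{Introduction}

Residency programs, school districts and labor platforms pair the two sides of a market, and they usually require the outcome to be stable \cite{GS}. A market can have exponentially many stable matchings. Deferred acceptance selects the one that is best for one side and worst for the other. Hosseini and Zhang \cite{HZ} proposed that a platform learning from bandit feedback should instead seek the stable matching with the largest total utility (\emph{utilitarian}) or the largest minimum utility (\emph{Rawlsian}, or \emph{maximin}).

As they observed, correct rankings are not enough for this. Their problem therefore contains two tasks. Learning the rankings is common to the whole literature on matching bandits. Learning the intensities of preference is specific to welfare, and it is the only task left for a clearinghouse that collects rank lists. This paper determines what the second task costs.

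The obstacle is the size of the market. The algorithms of \cite{HZ} match every agent to every arm many times, whereas a participant in a large market will only ever meet a few partners. The next example shows that the lists may rule out no pair at all.

\begin{example}
With indices modulo $N$, let
\[
a_i:\ b_i\succ b_{i+1}\succ\dots\succ b_{i+N-1},\qquad
b_i:\ a_{i+1}\succ a_{i+2}\succ\dots\succ a_{i+N}.
\]
Each shift $m_j:a_i\mapsto b_{i+j}$ is stable, so all $N^2$ pairs occur in stable matchings. For $N=3$ the shifts are the only stable matchings. Let the agents value their three choices at $1,\,0.5,\,0.1$, and the arms value theirs at $0.6,\,0.4,\,0.2$. Then $m_0$ is utilitarian-optimal and $m_1$ is maximin. Exchanging the two scales preserves every list and makes $m_2$ utilitarian-optimal.
\end{example}

\paragraph{Our contributions.}
We show that both objectives can be learned while almost all pairs never meet. The table gives the regret over $T$ rounds when the lists are known, omitting constants and the trivial cap $T$. Utilitarian regret is per participant.

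\begin{center}
\begin{tabular}{lll}
\toprule
 & Upper bound & Lower bound\\
\midrule
Utilitarian (Thms.~\ref{thm:ut}, \ref{thm:utlow}) & $\min\{T^{2/3}\log^{1/3}N,\sqrt{NT\log N}\}$ & $\min\{T^{2/3},\sqrt{NT}\}/\log^{3/2}N$\\
Maximin (Thms.~\ref{thm:mm}, \ref{thm:mmlow}) & $\sqrt T\,\log N$ & $\sqrt{T\log N}$\\
\bottomrule
\end{tabular}
\end{center}

In particular, $O(\varepsilon^{-2}\log^2N)$ stable rounds suffice to bring \emph{every} participant to at least the maximin level minus $\varepsilon$. The main tool is a binary search that all participants carry out simultaneously through stable matchings (Lemma~\ref{lem:search}). Without the stability constraint, the same objective needs $\Omega(N)$ rounds (Proposition~\ref{prop:unconstrained}).

The utilitarian objective turns out to be strictly harder, although it averages the noise over $2N$ participants. Its lower bound holds even for independent Gaussian rewards.

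The bounds in the table use the lists, which \cite{HZ} do not assume. Theorem~\ref{thm:unknown} returns to their setting. If each participant's utilities are $\Delta$ apart, the minimax regrets are $\tilde\Theta(N/\Delta^2+\sqrt{NT})$ and $\tilde\Theta(N/\Delta^2+\sqrt T)$, again capped at $T$. Neither their welfare gap nor their cross-side gap is needed.

\subsection{Related Work}

With known utilities, both optima can be computed in polynomial time \cite{ILG,Gus}. Bandit learning in matching markets began with \cite{DK,LMJ}. Most later work aims at the agent-optimal stable matching or at some stable matching \cite{SBS,KL,Basu,AGD}. For the two welfare objectives, \cite{HZ} prove regret bounds of order $\log T\log\log T$. These have factors polynomial in $N$ and an additive term doubly exponential in the inverse squared gap. With known lists the utilitarian problem is a combinatorial semi-bandit, and general results give $\tilde O(\sqrt{NT})$ per participant \cite{ABL,KWAS}. All these bounds are vacuous for $T\le N$.

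The closest work with known lists is by Filos-Ratsikas and Kalantzis \cite{FK}, building on \cite{ABFV}. They show that $\Theta(\log(1+N\varepsilon)/\varepsilon)$ value queries per participant are necessary and sufficient for a $(1+\varepsilon)$-approximation of the best stable utilitarian welfare. Their queries are noiseless, and each participant runs a separate binary search. A platform cannot run those searches side by side, because the queried pairs need not form a matching, let alone a stable one.

We borrow several ideas. Rounding with one threshold is due to Teo and Sethuraman \cite{TS}. Our estimator combines implicit exploration \cite{KNVM} with the observation of Okoroafor et al.\ \cite{OGKG} that errors telescope when a monotone function is queried at the quantiles of a weight vector. They use it to estimate one such function on $n$ points with $O(\varepsilon^{-3}\log n)$ queries. Our utilitarian lower bound uses moment matching, as in the estimation of $\ell_1$ norms \cite{LNS,CL}, on a variant of the cyclic market that also appears in \cite{FK}. Searching a poset one element at a time goes back to \cite{LS}. Our queries are instead whole closed sets, with one answer per participant.

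\section{Preliminary}

\paragraph{Problem setup.}
There are $N\ge2$ agents and $N$ arms, together called \emph{participants}. Participant $p$ has a strict list $\succ_p$ of the other side and utilities $\mu_{p,q}\in[0,1]$, with $\mu_{p,q}\ge\mu_{p,q'}$ whenever $q\succ_p q'$. The utilities are unknown. The lists are known, except in Theorem~\ref{thm:unknown}. All matchings are perfect.

\paragraph{Stable matching.}
A matching $m$ is stable if no agent $a$ and arm $b$ satisfy both $b\succ_a m(a)$ and $a\succ_b m(b)$. Let $\mathcal M$ be the set of stable matchings. In a poset, write $\dn\rho=\{\sigma:\sigma\le\rho\}$, and call $S$ \emph{closed} if $\dn\rho\subseteq S$ for all $\rho\in S$.

\begin{fact}[Rotation poset \cite{IL,GI}]\label{fact}
From the lists one can compute in polynomial time a poset $\Pi$ of fewer than $N^2$ rotations whose closed sets correspond bijectively to the stable matchings, by a polynomial-time map $S\mapsto m_S$. The rotations involving a participant $p$ form a chain $\Pi_p$, and $m_S(p)$ depends only on $|S\cap\Pi_p|$. Each further rotation of $\Pi_p$ gives $p$ a strictly worse partner if $p$ is an agent, and a strictly better partner if $p$ is an arm.
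\end{fact}

\paragraph{Rewards and bandits.}
In round $t\le T$ the platform chooses a matching $m_t$ and observes $r_{t,p}=\mu_{p,m_t(p)}+\xi_{t,p}$ for every $p$. Conditionally on the past and on the platform's random choices in round $t$, we assume $\E e^{\lambda\xi_{t,p}}\le e^{\lambda^2/2}$ for all real $\lambda$. The upper bounds allow any dependence between participants within a round. The lower bounds use independent standard Gaussian noise and markets in which each participant's utilities are distinct.

Define
\[
W^{\ut}(m)=\frac1{2N}\sum_p\mu_{p,m(p)},\qquad W^{\mm}(m)=\min_p\mu_{p,m(p)}.
\]
For either objective $W$, the \emph{loss} of round $t$ is $\max_{m\in\mathcal M}W(m)-W(m_t)$ if $m_t$ is stable, and $1$ otherwise. The regrets $\Reg^{\ut}(T)$ and $\Reg^{\mm}(T)$ are the expected total losses. Charging unstable rounds stops a learner from beating the benchmark by abandoning stability. The regrets defined in \cite{HZ} are at most $2N\,\Reg^{\ut}(T)$ and $\Reg^{\mm}(T)$. Logarithms are natural unless marked, and $\tilde O,\tilde\Theta$ hide powers of $\log(NT)$.

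\section{Learning Utilitarian-Optimal Stable Matching}

A poor reward from one partner is also evidence against every partner ranked lower. We exploit this within a lottery over stable matchings, and then show that the resulting rate is optimal.

\subsection{Lotteries over Stable Matchings}

Let $\mathcal O$ be the polytope of all $y\in[0,1]^\Pi$ with $y_\rho\ge y_\sigma$ whenever $\rho\le\sigma$. For $y\in\mathcal O$ and $\theta$ uniform on $[0,1]$, the set $S(y,\theta)=\{\rho:y_\rho>\theta\}$ is closed, so it defines a random stable matching.

Number the stable partners of $p$ from best to worst, and let $x_{p,i}(y)$ be the probability that $p$ receives the $i$-th one. If $\Pi_p$ is $\rho_1<\dots<\rho_k$, then $|S(y,\theta)\cap\Pi_p|=j$ with probability $y_{\rho_j}-y_{\rho_{j+1}}$, where $y_{\rho_0}=1$ and $y_{\rho_{k+1}}=0$. Hence $x(y)$ is affine in $y$. The polytope $\mathcal P=x(\mathcal O)$ contains the indicator vector of every stable matching.

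Put $\theta_p=\theta$ for arms and $\theta_p=1-\theta$ for agents, and let $F_{p,i}=\sum_{j\le i}x_{p,j}$. By Fact~\ref{fact}, the index of $p$'s partner is nondecreasing in $\theta_p$. So, almost surely, $p$ receives its $i$-th stable partner exactly when $\theta_p\in[F_{p,i-1},F_{p,i})$.

\subsection{Utilitarian Quantile Algorithm}

Algorithm~\ref{alg:ut} follows the regularized leader on $\mathcal P$, with $H(x)=\sum_{p,i}x_{p,i}\log x_{p,i}$. To estimate the loss of a partner, it widens that partner's interval by $\gamma$ toward the better partners.

\begin{algorithm}[h]
\caption{Utilitarian Quantile Algorithm}\label{alg:ut}
\KwIn{Rank lists and parameters $0<\eta\le\gamma$.}
\For{$t=1,\dots,T$}{
Find $x_t=x(y_t)$ minimizing $\eta\sum_{s<t}\langle\hat\ell_s,x\rangle+H(x)$ over $\mathcal P$\;
Draw $\theta$ uniformly from $[0,1]$ and play $m_{S(y_t,\theta)}$\;
With $F$ computed from $x_t$, set
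$\displaystyle\hat\ell_{t,p,i}=\frac{1-r_{t,p}}{x_{t,p,i}+\gamma}\;\mathbf 1\{F_{p,i-1}-\gamma\le\theta_p<F_{p,i}\}$\;
}
\end{algorithm}

\subsection{Analysis}

Let $\ell_{p,i}$ be one minus the utility of $p$ for its $i$-th stable partner. Let $\phi(z)=e^{-z}-1+z$.

\begin{lemma}\label{lem:est}
Fix a round and a participant, drop their indices, and condition on the past. For an absolute constant $C$:
\begin{enumerate}
\item[(a)] $0\le\E\hat\ell_i\le\ell_i$ for all $i$;
\item[(b)] $\sum_ix_i\,\E\hat\ell_i\ge\sum_ix_i\ell_i-\gamma$;
\item[(c)] $\E\phi(\eta\hat\ell_i)\le C\eta^2/(x_i+\gamma)$ for all $i$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $g(z)=\ell_i$ on $[F_{i-1},F_i)$ and $g(z)=0$ for $z<0$. Then $g$ is nondecreasing with values in $[0,1]$, and
\[
\E\hat\ell_i=\frac1{x_i+\gamma}\int_{F_{i-1}-\gamma}^{F_i}g .
\]
This is the average of $g$ over an interval on which $0\le g\le\ell_i$, which gives (a). By monotonicity, it is at least the average over the initial part of length $x_i$. Therefore
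\[
\sum_ix_i\,\E\hat\ell_i\ \ge\ \sum_i\int_{F_{i-1}-\gamma}^{F_i-\gamma}g\ =\ \int_{-\gamma}^{1-\gamma}g\ \ge\ \int_0^1g-\gamma,
\]
which is (b).

For (c), we have $\phi(z)\le z^2e^{|z|}$, and $|\eta\hat\ell_i|\le|1-r|$ because $\eta\le\gamma$. Subgaussianity gives $\E[(1-r)^2e^{|1-r|}\mid\theta]\le C$. The indicator in $\hat\ell_i$ equals one with probability at most $x_i+\gamma$, and (c) follows.
\end{proof}

Part (b) is where the lists help: the total bias is at most $\gamma$, however many partners there are.

\begin{theorem}\label{thm:ut}
Algorithm~\ref{alg:ut} plays only stable matchings. With $\eta,\gamma$ chosen from $N$ and $T$,
\[
\Reg^{\ut}(T)=O\bigl(\min\{T^{2/3}\log^{1/3}N,\ \sqrt{NT\log N}\}\bigr).
\]
\end{theorem}

\begin{proof}
Let $G_t(x)=\eta\sum_{s\le t}\langle\hat\ell_s,x\rangle+H(x)$, so that $x_t$ minimizes $G_{t-1}$. All coordinates of $x_t$ are positive, since $\mathcal P$ contains a positive vector and $z\log z$ has slope $-\infty$ at $0$. First-order optimality gives $G_{t-1}(x)\ge G_{t-1}(x_t)+D(x,x_t)$ on $\mathcal P$, where $D(x,x')$ is the coordinatewise sum of $x\log(x/x')-x+x'$. Hence
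\begin{align*}
G_t(x_{t+1})-G_{t-1}(x_t)&\ge\min_{x\ge0}\bigl\{\eta\langle\hat\ell_t,x\rangle+D(x,x_t)\bigr\}\\
&=\eta\langle\hat\ell_t,x_t\rangle-\sum_{p,i}x_{t,p,i}\,\phi(\eta\hat\ell_{t,p,i}).
\end{align*}
Let $x^*$ be the indicator vector of an optimal stable matching. Sum over $t$, using $G_T(x_{T+1})\le G_T(x^*)$, $H(x^*)=0$ and $H\ge-2N\log N$:
\begin{equation}\label{eq:ftrl}
\sum_t\langle\hat\ell_t,x_t-x^*\rangle\le\frac{2N\log N}\eta+\frac1\eta\sum_{t,p,i}x_{t,p,i}\,\phi(\eta\hat\ell_{t,p,i}).
\end{equation}
By Lemma~\ref{lem:est}(a,b), the left side has expectation at least $2N(\Reg^{\ut}(T)-\gamma T)$. For each participant, $\sum_ix_i/(x_i+\gamma)\le\min\{N,1/\gamma\}$. So Lemma~\ref{lem:est}(c) gives
\[
\Reg^{\ut}(T)\le\frac{\log N}\eta+C\eta T\min\{N,1/\gamma\}+\gamma T.
\]
The theorem is trivial if $T<\log N$. Otherwise, take $\gamma=(\log N/T)^{1/3}$ and $\eta=\gamma^2$ for the first bound, and $\eta=\gamma=\sqrt{\log N/(NT)}$ for the second.
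\end{proof}

\begin{remark}
Each round minimizes a convex function over $\mathcal O$, which has polynomially many constraints. It suffices to sample and estimate with a point of $\mathcal P$ within $\ell_1$-distance $1/T$ of $x_t$, and such a point can be found in polynomial time. Indeed, Lemma~\ref{lem:est} holds at that point. By (a) and (c), substituting it for $x_t$ in \eqref{eq:ftrl} changes the expectation of each side by $O(1)$.
\end{remark}

\begin{remark}
After $T=O(\varepsilon^{-3}\log N)$ rounds, a uniformly chosen $m_t$ is $\varepsilon$-optimal in expectation. The proof also applies, against the best fixed stable matching, to any sequence of utilities that is fixed in advance and respects the lists.
\end{remark}

\subsection{Lower Bound}

Under independent noise, one round estimates the welfare of the played matching to within $O(N^{-1/2})$, so the usual bandit construction is too weak. We instead hide a good matching inside one of $K$ large families, and make the families nearly impossible to tell apart.

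Let $n$ be the largest odd integer with $2n\le N$, and let $K\le n$. Label $2n$ agents and $2n$ arms by $\mathbb Z_n\times\mathbb Z_2$. For $0\le j<K$ and $e\in\{0,1\}$, let $M_{2j+e}$ match agent $(g,z)$ to arm $(g+j,z+e)$. These $2K$ matchings are disjoint, and we say that the edges of $M_\lambda$ have \emph{level} $\lambda$. Agents rank these edges by increasing level and arms by decreasing level. All other partners come afterwards. The remaining participants form at most three pairs who rank each other first. They are matched together in every stable matching, and we ignore them.

\begin{lemma}\label{lem:stages}
A matching is stable if and only if it is contained in $M_{2j}\cup M_{2j+1}$ for some $j$, called its \emph{stage}.
\end{lemma}

\begin{proof}
Write $\lambda(p)$ for the level of the edge that matches $p$. If only edges with a level are used, a blocking pair $(a,b)$ must have a level $\lambda$ with $\lambda(a)>\lambda>\lambda(b)$. This cannot happen within one stage.

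Conversely, let $m$ be stable. The matching $M_{2K-1}$ gives every arm its first choice, so it is the worst stable matching for every agent. Thus all edges of $m$ have a level.

Take $(a,b)\in M_\lambda$. Clearly $\lambda(a)=\lambda$ if and only if $\lambda(b)=\lambda$. By stability, $\lambda(a)>\lambda$ therefore implies $\lambda(b)>\lambda$. Equally many agents and arms have level above $\lambda$, and $M_\lambda$ is a bijection, so the reverse implication holds too.

For $1\le j<K$, it follows that the property $\lambda(p)\ge2j$ is preserved along the edges of $M_{2j-1}$ and of $M_{2j}$. Following $M_{2j}$ and then $M_{2j-1}$ leads from agent $(g,z)$ to agent $(g+1,z+1)$. Since $n$ is odd, these edges form a single cycle. So the property holds for everybody or for nobody, and $m$ lies in one stage.
\end{proof}

Each stage consists of $n$ disjoint four-cycles, so it offers $n$ independent binary choices. Their values will be drawn from the following distributions, constructed in Appendix~\ref{app}.

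\begin{lemma}\label{lem:moment}
Let $k\ge6$, $k\equiv2\pmod4$ and $s>0$. There are distributions $\nu_+,\nu_-$ on $[-ks,ks]$ such that:
\begin{enumerate}
\item[(a)] $\E_{\nu_+}\max\{Z,0\}-\E_{\nu_-}\max\{Z,0\}\ge s/\sqrt{2k}$;
\item[(b)] if we draw $Z\sim\nu_\pm$ and then $r$ independent samples from $\mathcal N(Z,1)$, the two laws of the samples are within total variation distance $(s\sqrt{kr})^k$.
\end{enumerate}
\end{lemma}

\begin{theorem}\label{thm:utlow}
For all $N$ and $T$ above an absolute constant, every learner has
\[
\Reg^{\ut}(T)=\Omega\bigl(\min\{T^{2/3},\sqrt{NT}\}/\log^{3/2}N\bigr)
\]
in some market with known lists in which each participant's utilities are at least $1/(16N)$ apart.
\end{theorem}

\begin{proof}
Let $k\equiv2\pmod 4$ be the smallest such integer with $2^k\ge8n$, and put
\[
K=\min\{n,\lfloor T^{1/3}\rfloor\},\quad r=\lceil4T/K\rceil,\quad s=\frac{\sqrt{K/T}}{8k},\quad \kappa=\frac s{\sqrt{2k}}.
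\]
We may assume $K\ge10$. Then $r\le5T/K\le T/2$, $ks\le1/(8K)$, and $s\sqrt{2kr}\le1/2$.

\emph{Utilities.} An edge of level $\lambda$ is worth $\frac34-\frac\lambda{4K}$ to its agent and $\frac14+\frac\lambda{4K}$ to its arm. Add $Z_{j,g}\in[-ks,ks]$ to the utility of agent $(g,0)$ at level $2j+1$. The ignored pairs value each other at $1$. All remaining utilities of a participant are distinct multiples of $1/(16N)$ in $[0,1/16]$, ordered by its list. These utilities respect the lists and have the stated separation. By Lemma~\ref{lem:stages}, the largest total utility in stage $j$ is a constant independent of $j$ plus
\[
V_j=\sum_g\max\{Z_{j,g},0\}.
\]

Under $P_\varnothing$, draw all $Z_{j,g}$ independently from $\nu_-$. Under $P_j$, draw those of stage $j$ from $\nu_+$ instead. The market is drawn from $P_J$ with $J$ uniform.

\emph{Stage $J$ is best.} By Hoeffding's inequality, all $V_j$ are within $n\kappa/4$ of their means given $J$, except with probability $2n\exp(-n/(16k^3))$. This is at most $1/8$ for large $N$. When all are that close, Lemma~\ref{lem:moment}(a) gives $V_J-V_j\ge n\kappa/2$ for every $j\ne J$.

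\emph{Stage $J$ is rarely played.} For the analysis, halt the learner when it selects an unstable matching for the $(r+1)$-st time. Let $T_j$ count the stable rounds in stage $j$ before it halts or reaches the horizon. At most $T/r\le K/4$ stages have $T_j>r$. So the average of $P_\varnothing(T_j>r)$ over $j$ is at most $1/4$.

Generate in advance a sequence of rewards for each utility. The event $T_j>r$ is decided after at most $r$ stage-$j$ rounds and $r$ unstable rounds have been played. It therefore depends on each of the $n$ sequences involving a $Z_{j,g}$ only through its first $2r$ entries. All other sequences, and the learner's randomness, are independent of these and have the same law under $P_j$ and $P_\varnothing$. By Lemma~\ref{lem:moment}(b),
\[
P_j(T_j>r)\le P_\varnothing(T_j>r)+n2^{-k}\le P_\varnothing(T_j>r)+1/8.
\]

\emph{Conclusion.} With probability at least $1-\frac18-\frac14-\frac18=\frac12$, stage $J$ leads by $n\kappa/2$ and $T_J\le r$. If the learner was halted, it loses at least $r\ge\sqrt{KT}$. Otherwise at least $T/2$ rounds are unstable or in a wrong stage, and each loses at least $n\kappa/(4N)$. In both cases the loss is $\Omega(\sqrt{KT}/k^{3/2})$. Some market in the support of the prior has at least the average regret.
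\end{proof}

\section{Learning Maximin (Rawlsian) Stable Matching}

The Rawlsian objective does not allow a single participant to be neglected. In return, it asks each participant only one question: how far down its list does its utility stay above a threshold? We handle all these questions at once.

\subsection{Simultaneous Binary Search}

For a closed set $S$, let $u_p(S)=\mu_{p,m_S(p)}$. Let $A(S)$ be the minimum of $u_p(S)$ over agents and $B(S)$ the minimum over arms, so that $W^{\mm}(m_S)=\min\{A(S),B(S)\}$. By Fact~\ref{fact}, $A$ is nonincreasing and $B$ is nondecreasing under inclusion. For closed sets $L\subseteq U$, let $[L,U]$ be the family of closed sets between them.

To \emph{test} $S$ is to play $m_S$ a prescribed number of times and record each participant's average reward $\hat u_p(S)$. The test is \emph{$\varepsilon$-accurate} if $|\hat u_p(S)-u_p(S)|\le\varepsilon$ for all $p$. Let $d=\lceil2\log_2N\rceil$.

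We cannot simply test every arm at the midpoint of its own search range. Moving one arm to its midpoint may force another to the end of its range. Algorithm~\ref{alg:raise} instead measures all ranges on one scale: the number of predecessors of a rotation that have not yet been applied.

\begin{algorithm}[h]
\caption{$\textsc{Raise}(L,U,\tau)$}\label{alg:raise}
$X\gets L$\;
\For{$h=2^d,2^{d-1},\dots,1$}{
Test $S=\{\rho\in U:\ |\dn\rho\setminus X|\le h/2\}$\;
\ForEach{arm $b$ with $\hat u_b(S)<\tau$ and $\Pi_b\cap(U\setminus S)\ne\emptyset$}{
Let $\sigma_b$ be the first rotation of $\Pi_b\setminus S$, and set $X\gets X\cup\dn\sigma_b$\;
}
}
\Return $X$\;
\end{algorithm}

\begin{lemma}\label{lem:search}
$\textsc{Raise}(L,U,\tau)$ makes $d+1$ tests. Whatever their outcomes, the tested sets and the output $X$ belong to $[L,U]$. If all tests are $\varepsilon$-accurate and $S^*\in[L,U]$ satisfies $B(S^*)\ge\tau+\varepsilon$, then
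\[
X\subseteq S^*\qquad\text{and}\qquad B(X)\ge\tau-\varepsilon .
\]
\end{lemma}

\begin{proof}
Each $\sigma_b$ lies in $U$, because $U$ is closed. So $X$ stays in $[L,U]$. The quantity $|\dn\rho\setminus X|$ is nondecreasing in $\rho$ and vanishes on $X$. So each $S$ is closed, and $X\subseteq S\subseteq U$ when it is tested.

If $\hat u_b(S)<\tau$, then $u_b(S)<\tau+\varepsilon\le u_b(S^*)$. Thus $S^*$ contains more of the chain $\Pi_b$ than $S$ does, and $\dn\sigma_b\subseteq S^*$. This proves $X\subseteq S^*$.

For the last claim, it suffices to consider an arm $b$ with $u_b(L)<\tau-\varepsilon$. Let $\rho_b$ be the first rotation of $\Pi_b$ after which $b$ has utility at least $\tau-\varepsilon$. It exists and belongs to $S^*\subseteq U$. We show that
\begin{equation}\label{eq:inv}
|\dn\rho_b\setminus X|\le h/2\quad\text{after the iteration with parameter }h.
\end{equation}
Before that iteration the left side is at most $h$, by induction or because $|\Pi|\le2^d$.

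If $\rho_b\in S$, then \eqref{eq:inv} holds by the definition of $S$, since $X$ only grows.

If $\rho_b\notin S$, then $u_b(S)<\tau-\varepsilon$, so $\hat u_b(S)<\tau$ and the algorithm adds $\dn\sigma_b$ to $X$. Since $\sigma_b\in U\setminus S$, more than $h/2$ elements of $\dn\sigma_b$ were outside $X$ at the start of the iteration. They all lie in $\dn\rho_b$, because $\sigma_b\le\rho_b$. So the left side falls by more than $h/2$, and \eqref{eq:inv} holds again.

At $h=1$, \eqref{eq:inv} gives $\rho_b\in X$. Hence $u_b(X)\ge\tau-\varepsilon$.
\end{proof}

Reversing the poset and complementing all sets exchanges the roles of agents and arms. This gives a procedure $\textsc{Lower}(L,U,\tau)$ whose $d+1$ tested sets and output $Y$ belong to $[L,U]$. If its tests are $\varepsilon$-accurate and $S^*\in[L,U]$ satisfies $A(S^*)\ge\tau+\varepsilon$, then $Y\supseteq S^*$ and $A(Y)\ge\tau-\varepsilon$.

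\subsection{Maximin Epoch Algorithm}

Algorithm~\ref{alg:mm} keeps a family $[L,U]$ that contains an optimum, and a lower estimate $v$ of the optimal value. Each epoch first shrinks the family and then refines the estimate. It makes $Q=3(d+1)+1$ tests. All matchings in the family are nearly optimal, which keeps the long tests of later epochs cheap.

\begin{algorithm}[h]
\caption{Maximin Epoch Algorithm}\label{alg:mm}
\KwIn{Rank lists and error probabilities $\alpha_1,\alpha_2,\dots\in(0,1]$.}
$L\gets\emptyset$, $U\gets\Pi$, $v\gets0$\;
\For{epoch $l=1,2,\dots$}{
$w_l\gets(3/4)^{l-1}$, $\varepsilon_l\gets w_l/12$\;
Let each test of this epoch last $n_l=\lceil2\varepsilon_l^{-2}\log(4NQ/\alpha_l)\rceil$ rounds\;
$L\gets\textsc{Raise}(L,U,v-\varepsilon_l)$, and then $U\gets\textsc{Lower}(L,U,v-\varepsilon_l)$\;
$\tau\gets v+w_l/2$, $X\gets\textsc{Raise}(L,U,\tau)$, and test $X$\;
\lIf{$\min_p\hat u_p(X)\ge\tau-2\varepsilon_l$}{$v\gets v+w_l/4$}
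}
\end{algorithm}

\subsection{Analysis}

Fix a maximin stable matching $m_{S^*}$, with value $W^*$. Call epoch $l$ \emph{good} if all its tests are $\varepsilon_l$-accurate. Given the past, it fails to be good with probability at most $2NQ\cdot2\exp(-n_l\varepsilon_l^2/2)\le\alpha_l$.

\begin{lemma}\label{lem:epoch}
If all epochs before $l$ are good, then at the start of epoch $l$:
\begin{enumerate}
\item[(a)] $S^*\in[L,U]$;
\item[(b)] $W^{\mm}(m_S)\ge W^*-2w_l$ for every $S\in[L,U]$;
\item[(c)] $v\le W^*\le v+w_l$.
\end{enumerate}
\end{lemma}

\begin{proof}
The claims hold for $l=1$. Suppose they hold at the start of a good epoch $l$, and write $w=w_l$ and $\varepsilon=\varepsilon_l$.

Both $A(S^*)$ and $B(S^*)$ are at least $v$. So Lemma~\ref{lem:search} and its mirror image apply with threshold $v-\varepsilon$. The new sets satisfy $L\subseteq S^*\subseteq U$, $B(L)\ge v-2\varepsilon$ and $A(U)\ge v-2\varepsilon$. By monotonicity, every $S\in[L,U]$ has value at least
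\[
v-2\varepsilon\ge W^*-7w/6\ge W^*-2w_{l+1}.
\]
This proves (a) and (b) for epoch $l+1$.

If the condition in the last line holds, then $W^*\ge W^{\mm}(m_X)\ge\tau-3\varepsilon=v+w/4$, and (c) is preserved. If $W^*\ge\tau+\varepsilon$, Lemma~\ref{lem:search} gives $B(X)\ge\tau-\varepsilon$ and $X\subseteq S^*$. Then $A(X)\ge A(S^*)\ge\tau+\varepsilon$, so the condition holds. Its failure therefore implies $W^*<\tau+\varepsilon\le v+3w/4$, and (c) is preserved in that case too.
\end{proof}

Let $\Gamma^*$ be the smallest positive value of $W^*-W^{\mm}(m)$ over $m\in\mathcal M$. If there is none, every stable matching is optimal and the regret is zero. The algorithm does not need to know $\Gamma^*$.

\begin{theorem}\label{thm:mm}
Algorithm~\ref{alg:mm} is deterministic, takes polynomial time per round, and plays only stable matchings.
\begin{enumerate}
\item[(i)] With $\alpha_l=\min\{1,1/(Tw_l^2)\}$,
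\[
\Reg^{\mm}(T)=O\Bigl(\min\Bigl\{\sqrt T\,\log N,\ \frac{\log N\,\log(NT)}{\Gamma^*}\Bigr\}\Bigr).
\]
\item[(ii)] For $\varepsilon,\alpha\in(0,1)$ and suitable $\alpha_l$, it uses $O(\varepsilon^{-2}\log N\log(N/\alpha))$ rounds and, with probability at least $1-\alpha$, finds a stable matching of value at least $W^*-\varepsilon$.
\end{enumerate}
\end{theorem}

\begin{proof}
The opening claims follow from Fact~\ref{fact} and Lemma~\ref{lem:search}.

(i) The families $[L,U]$ are nested whether or not the tests are accurate. So if all epochs before $l$ are good, every round from epoch $l$ onward loses at most $2w_l$, by Lemma~\ref{lem:epoch}(b). Fix $J\ge1$ and distinguish which epoch before $J$, if any, is the first that is not good. This gives
\[
\Reg^{\mm}(T)\le\sum_{l<J}2w_l\,(Qn_l+\alpha_lT)+2w_JT\cdot\mathbf 1\{2w_J\ge\Gamma^*\}.
\]
The indicator appears because a loss smaller than $\Gamma^*$ is zero. Since $Q=O(\log N)$ and $\alpha_lT\le w_l^{-2}$, the $l$-th summand is
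\begin{equation}\label{eq:summand}
O\Bigl(\frac{\log N}{w_l}\bigl(\log N+\log\max\{1,Tw_l^2\}\bigr)\Bigr).
\end{equation}

First let $J$ be the least index with $w_J\le\log N/\sqrt T$. The last term is then $O(\sqrt T\log N)$. If $J>1$, we have $w_J\ge\frac34\log N/\sqrt T$ and $w_l=(4/3)^{J-l}w_J$. So \eqref{eq:summand} is $O\bigl(\sqrt T\,(3/4)^{J-l}(\log N+J-l)\bigr)$, which sums to $O(\sqrt T\log N)$.

Next let $J$ be the least index with $2w_J<\Gamma^*$. The last term vanishes, and $\sum_{l<J}1/w_l=O(1/\Gamma^*)$. This gives the second bound.

(ii) Let $J$ be the least index with $2w_J\le\varepsilon$. Run the epochs $l<J$ with $\alpha_l=\alpha2^{l-J}$ and output $m_L$. With probability at least $1-\alpha$ they are all good, and Lemma~\ref{lem:epoch}(b) applies. The number of rounds is
\[
\sum_{l<J}Qn_l=O\Bigl(\frac{\log N}{\varepsilon^2}\sum_{i\ge1}(3/4)^{2i}\bigl(\log(N/\alpha)+i\bigr)\Bigr),
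\]
which is as claimed.
\end{proof}

\subsection{Lower Bound}

\begin{theorem}\label{thm:mmlow}
For all $N\ge2$ and $T\ge1$, every learner has $\Reg^{\mm}(T)=\Omega(\min\{T,\sqrt{T\log N}\})$ in some market with known lists in which each participant's utilities are at least $1/(16N)$ apart.
\end{theorem}

\begin{proof}
Form $n=\lfloor N/2\rfloor$ blocks, each with lists beginning
\[
a:b\succ b',\qquad a':b'\succ b,\qquad b:a'\succ a,\qquad b':a\succ a'.
\]
A leftover pair rank each other first. The two extreme stable matchings give all agents, respectively all arms, their first choices. Hence the stable matchings are exactly those that stay within blocks.

Let $\varepsilon=\min\{1/4,\sqrt{\log N/(8T)}\}$, and give block $g$ an independent uniform sign $\chi_g$. First choices are worth $1$. Second choices are worth $\frac12+\chi_g\varepsilon$ to the agents and $\frac12-\chi_g\varepsilon$ to the arms. A participant's other utilities are distinct multiples of $1/(16N)$ in $[0,1/16]$. The optimal matching determines all the signs, and every other matching loses at least $2\varepsilon$.

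Give the learner the first $T$ rewards of every pair in advance. This can only help it. The data of different blocks are independent, and the two laws for one block have Kullback--Leibler divergence $8T\varepsilon^2\le\log N$. The Bretagnolle--Huber inequality \cite[Theorem 14.2]{LSz} states that the two error probabilities of any test sum to at least $\frac12e^{-\mathrm{KL}}$. So the best guess of one sign is wrong with probability at least $1/(4N)$.

The posterior is a product, so the best joint guess treats the blocks separately. It succeeds with probability at most $(1-\frac1{4N})^n\le e^{-1/12}$. Every round therefore has expected loss $\Omega(\varepsilon)$.
\end{proof}

\section{The Roles of Stability and of the Rank Lists}

We now remove each of the two ingredients in turn. We use a standard estimate \cite{ACFS}, proved in Appendix~\ref{app} for completeness.

\begin{lemma}\label{lem:needle}
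Consider $n\ge2$ Gaussian sources with unit variance and known means, except that the mean of a uniformly random source $I$ is raised by $\delta$. After at most $n/(4\delta^2)$ adaptively chosen samples, any guess of $I$ is wrong with probability at least $1/4$.
\end{lemma}

\begin{proposition}\label{prop:unconstrained}
Suppose the lists are known but stability is dropped, so that each round loses $\max_mW^{\mm}(m)-W^{\mm}(m_t)$, with the maximum over all matchings. Then every learner has regret $\Omega(\min\{T,\sqrt{NT}\})$ in some market.
\end{proposition}

\begin{proof}
Let $\delta=\min\{1/4,\sqrt{N/(4T)}\}$ and $\mu_{a_i,b_N}=\frac14+\delta\mathbf 1\{i=I\}$, with $I$ uniform. Fix all other utilities in $[3/4,1]$. The lists do not depend on $I$. Each round samples one of the $N$ unknown means, and it loses $\delta$ unless $b_N$ is matched to $a_I$. Apply Lemma~\ref{lem:needle}.
\end{proof}

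\begin{theorem}\label{thm:unknown}
Suppose the lists are unknown. Let $N,T$ exceed an absolute constant, and let $0<\Delta\le1/(16N)$. Over markets in which each participant's utilities are at least $\Delta$ apart, the minimax regrets are
\[
\Reg^{\ut}(T)=\tilde\Theta\Bigl(\min\Bigl\{T,\frac N{\Delta^2}+\sqrt{NT}\Bigr\}\Bigr),\qquad
\Reg^{\mm}(T)=\tilde\Theta\Bigl(\min\Bigl\{T,\frac N{\Delta^2}+\sqrt T\Bigr\}\Bigr).
\]
The upper bounds are attained in polynomial time without knowing $\Delta$.
\end{theorem}

\begin{proof}
\emph{Upper bounds.} Cycle through $N$ disjoint matchings. After $n$ cycles, put $c_n=\sqrt{2\log(4N^2T^2)/n}$. With probability at least $1-1/T$, all empirical means are within $c_n$ of the truth for all $n\le T$. Stop when each participant's empirical means are pairwise more than $2c_n$ apart. On the event above, the empirical lists are then correct, and we stop at the latest when $4c_n<\Delta$. This takes $O(N\Delta^{-2}\log(NT))$ rounds. Now run Algorithm~\ref{alg:ut} or Algorithm~\ref{alg:mm}. The exceptional event adds at most $1$ to the regret.

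\emph{Lower bounds.} Draw $I$ uniformly from $\{1,\dots,N-1\}$. For $i<N$, let
\[
\mu_{a_i,b_i}=\tfrac12,\qquad \mu_{a_i,b_N}=\tfrac12-\Delta+2\Delta\mathbf 1\{i=I\},
\]
and let the other utilities of $a_i$ lie in $[0,1/16]$. Arm $b_i$ ranks $a_i$ first for $i<N$, and $b_N$ ranks $a_N$ last. All unspecified utilities are independent of $I$ and, for each participant, at least $1/(16N)$ apart.

A stable matching pairs $a_i$ with $b_i$ for $i\notin\{I,N\}$. It must also pair $a_I$ with $b_N$, since otherwise they block. Each round samples at most one unknown mean. By Lemma~\ref{lem:needle}, each round $t\le(N-1)/(16\Delta^2)$ is unstable with probability at least $1/4$. Both regrets are thus $\Omega(\min\{T,N/\Delta^2\})$.

For $T\le N^3$ this is already $\Omega(T)$. For $T>N^3$, Theorems~\ref{thm:utlow} and~\ref{thm:mmlow} supply the square-root terms, because their markets belong to the class.
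\end{proof}

\section{Concluding Remarks}

Given the rank lists, a platform can learn a nearly optimal stable matching for either objective in a number of rounds polylogarithmic in the market size, without ever creating a blocking pair. In large markets the Rawlsian regret grows as $T^{1/2}$ and the utilitarian regret as $T^{2/3}$.

Our bounds leave logarithmic gaps. For Rawlsian welfare the gap is a factor $\sqrt{\log N}$, and it is open whether the search can tolerate inaccurate tests well enough to remove it. We have also not determined the rates for Nash welfare, other power means, or the leximin rule.

\begin{thebibliography}{99}\small
\bibitem{ABFV} G. Amanatidis, G. Birmpas, A. Filos-Ratsikas, A. Voudouris. A few queries go a long way: information-distortion tradeoffs in matching. \emph{JAIR}, 2022.
\bibitem{AGD} A. Athanasopoulos, A.-M. George, C. Dimitrakakis. Probably correct optimal stable matching under two-sided uncertainty. arXiv:2607.04824, 2026.
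\bibitem{ABL} J.-Y. Audibert, S. Bubeck, G. Lugosi. Regret in online combinatorial optimization. \emph{Math. Oper. Res.}, 2014.
\bibitem{ACFS} P. Auer, N. Cesa-Bianchi, Y. Freund, R. Schapire. The nonstochastic multiarmed bandit problem. \emph{SIAM J. Comput.}, 2002.
\bibitem{Basu} S. Basu. Competing bandits in matching markets via super stability. arXiv:2506.15926, 2025.
\bibitem{CL} T. Cai, M. Low. Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. \emph{Ann. Statist.}, 2011.
\bibitem{DK} S. Das, E. Kamenica. Two-sided bandits and the dating market. \emph{IJCAI}, 2005.
\bibitem{FK} A. Filos-Ratsikas, G. Kalantzis. The distortion of stable matching. arXiv:2602.14961, 2026.
\bibitem{GS} D. Gale, L. Shapley. College admissions and the stability of marriage. \emph{Amer. Math. Monthly}, 1962.
\bibitem{Gus} D. Gusfield. Three fast algorithms for four problems in stable marriage. \emph{SIAM J. Comput.}, 1987.
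\bibitem{GI} D. Gusfield, R. Irving. \emph{The Stable Marriage Problem: Structure and Algorithms}. MIT Press, 1989.
\bibitem{HZ} H. Hosseini, D. Zhang. Bandit learning in matching markets: utilitarian and Rawlsian perspectives. arXiv:2412.00301, 2024.
\bibitem{IL} R. Irving, P. Leather. The complexity of counting stable marriages. \emph{SIAM J. Comput.}, 1986.
\bibitem{ILG} R. Irving, P. Leather, D. Gusfield. An efficient algorithm for the ``optimal'' stable marriage. \emph{J. ACM}, 1987.
\bibitem{KNVM} T. Koc\'ak, G. Neu, M. Valko, R. Munos. Efficient learning by implicit exploration in bandit problems with side observations. \emph{NeurIPS}, 2014.
\bibitem{KL} F. Kong, S. Li. Player-optimal stable regret for bandit learning in matching markets. \emph{SODA}, 2023.
\bibitem{KWAS} B. Kveton, Z. Wen, A. Ashkan, C. Szepesv\'ari. Tight regret bounds for stochastic combinatorial semi-bandits. \emph{AISTATS}, 2015.
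\bibitem{LSz} T. Lattimore, C. Szepesv\'ari. \emph{Bandit Algorithms}. Cambridge University Press, 2020.
\bibitem{LNS} O. Lepski, A. Nemirovski, V. Spokoiny. On estimation of the $L_r$ norm of a regression function. \emph{Probab. Theory Related Fields}, 1999.
\bibitem{LS} N. Linial, M. Saks. Searching ordered structures. \emph{J. Algorithms}, 1985.
\bibitem{LMJ} L. Liu, H. Mania, M. Jordan. Competing bandits in matching markets. \emph{AISTATS}, 2020.
\bibitem{OGKG} P. Okoroafor, V. Gupta, R. Kleinberg, E. Goh. Non-stochastic CDF estimation using threshold queries. \emph{SODA}, 2023.
\bibitem{SBS} A. Sankararaman, S. Basu, K. Sankararaman. Dominate or delete: decentralized competing bandits in serial dictatorship. \emph{AISTATS}, 2021.
\bibitem{TS} C.-P. Teo, J. Sethuraman. The geometry of fractional stable matchings and its applications. \emph{Math. Oper. Res.}, 1998.
\end{thebibliography}

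\appendix
\section{Additional Proofs}\label{app}

\subsection{The Proof of Lemma~\ref{lem:moment}}

Let $e_1,\dots,e_k$ be independent uniform signs, with sum $\Sigma$ and product $\chi$. Let $\nu_\pm$ be the law of $s\Sigma$ given $\chi=\pm1$. For every function $f$,
\begin{equation}\label{eq:parity}
\E_{\nu_+}f-\E_{\nu_-}f=2\,\E[\chi f(s\Sigma)].
\end{equation}

(a) Let $\Sigma'$ and $\chi'$ be the sum and product of $e_3,\dots,e_k$, and write $z^+=\max\{z,0\}$. Since $\Sigma'$ is even, averaging $\chi\Sigma^+$ over $e_1,e_2$ gives
\[
\frac{\chi'}4\bigl[(\Sigma'+2)^+-2(\Sigma')^++(\Sigma'-2)^+\bigr]=\frac{\chi'}2\,\mathbf 1\{\Sigma'=0\}.
\]
When $\Sigma'=0$, exactly $j=(k-2)/2$ of these signs are negative. This number is even, so $\chi'=1$. By \eqref{eq:parity}, the difference of expectations is
\[
s\binom{2j}{j}4^{-j}\ge\frac s{2\sqrt j}\ge\frac s{\sqrt{2k}}.
\]

(b) The sample mean is sufficient for $Z$, so it is enough to compare its two laws. These are $\nu_\pm*\varphi_{1/r}$, where $\varphi_v$ is the centered Gaussian density of variance $v$. By \eqref{eq:parity}, $\nu_+-\nu_-=2\zeta^{*k}$ for the signed measure $\zeta=(\delta_s-\delta_{-s})/2$. By Young's inequality, the total variation distance is
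\[
\|\zeta^{*k}*\varphi_{1/r}\|_1=\|(\zeta*\varphi_{1/(kr)})^{*k}\|_1\le\|\zeta*\varphi_{1/(kr)}\|_1^k .
\]
The last norm is the total variation distance between $\mathcal N(s,\frac1{kr})$ and $\mathcal N(-s,\frac1{kr})$. By Pinsker's inequality it is at most $s\sqrt{kr}$. \qed

\subsection{The Proof of Lemma~\ref{lem:needle}}

Let $P_i$ be the law of the experiment given $I=i$, and $P_0$ its law when no mean is raised. Let $t_i$ count the samples from source $i$. The chain rule gives $\mathrm{KL}(P_0\|P_i)=\delta^2\,\E_0t_i/2$. By Pinsker's inequality,
\[
P_i(\text{guess}=i)\le P_0(\text{guess}=i)+\tfrac\delta2\sqrt{\E_0t_i}.
\]
Average over $i$, and use concavity of the square root together with $\sum_it_i\le n/(4\delta^2)$. The success probability is at most $1/n+1/4\le3/4$. \qed

\end{document}
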